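# An Optimal Small Model Property for Propositional Temporal Logic with Until

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, how large the smallest ultimately periodic model of a formula of propositional linear-time temporal logic (PTL) can be. Formulas may use next, until and any number of variables, and we measure them by the number $t$ of their distinct temporal subformulas. For $t\ge2$, every formula satisfiable in infinite time has a model whose initial part and period together contain at most $\frac{49}{64}2^t+1$ states. For every $t\ge12$ we construct a formula which needs at least $\frac{49}{64}2^t-1715$ states. The usual argument gives only a bound of order $t\,2^t$. For paths in a Kripke structure with $K$ states the bound becomes $\frac{49}{64}K2^t+1$, and the constant is already best possible for $t=6$.

We also settle how far Moszkowski's small model theorem for invariant configurations can be improved. With $N$ atoms and $k$ eventualities, his bound of $(k+2)N$ states can be replaced by $(k+1)N/2^k$, which is exact when some variable is not tied to an eventuality. If until is permitted, the bound is $5N/4$ for every $k$, and this is optimal to within two states.

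## 1 Introduction

Since the work of Sistla and Clarke [11] it has been known that a PTL formula satisfiable in infinite time has an ultimately periodic model of exponential size. Such a model, often called a *lasso*, consists of an initial part followed by a loop which repeats forever. The usual proof selects one point on the loop for each eventuality and shortens the gaps between these points separately. Each gap may still pass through all states of the tableau, so the number of eventualities appears as a factor in the bound.

Moszkowski [9] gives an explicit form of this result within a hierarchy of normal forms. At the bottom are *transition configurations*, above them *invariant configurations*, and at the top arbitrary formulas. For a configuration with $N$ atoms and $k$ liveness tests, he obtains an initial part of length at most $N$ and a period of length at most $(k+1)N$.

We examine how far such bounds can be lowered at each level. At the bottom level the factor $k$ is needed. At the two higher levels it disappears, and we find the best constants. Table 1 summarises the results. The *size* of a lasso is the sum of the lengths of its initial part and its period, and $t$ counts distinct temporal subformulas.

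| Kind of formula | Earlier bound on size | New upper bound | Size needed by an example | Where proved |
|---|---|---|---|---|
| Invariant configuration with $k$ $\Diamond$-dependencies, $2^k<N$ | $(k+2)N$ | $(k+1)N/2^k$ | $(k+1)N/2^k$ | Theorems 6, 7 |
| Invariant configuration with until, $N\ge8$ | $(k+2)N$ | $\frac54N$ | $\frac54N-2$ | Theorems 6, 7 |
| Arbitrary formula, $t\ge12$ | $O(t\,2^t)$ | $\frac{49}{64}2^t+1$ | $\frac{49}{64}2^t-1715$ | Theorems 15, 18 |

*Table 1: Sizes of smallest models in infinite time*

Let us indicate informally where the savings come from. An eventuality which is waiting to be fulfilled is true. Consequently, while $m$ eventualities are waiting, a model is confined to a fraction $2^{-m}$ of the tableau. We show that in a smallest lasso only such confined states are repeated, and at most $m$ times. The repetitions therefore add a fraction of at most $(m-1)2^{-m}\le\frac14$.

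Arbitrary formulas permit a second saving. Once the outermost temporal operator has been settled, its later values no longer matter. The loop can then be closed at an earlier state which agrees with the current one only on the remaining subformulas. The worst case turns out to involve six until operators. Four of them have 16 combinations of values. Fifteen of these combinations must be traversed three times each, and the last one four times. This gives $3\cdot15+4=49$ out of $2^6=64$.

The upper bound applies equally to paths in a given finite system. It thus gives a completeness threshold for bounded model checking, that is, a length beyond which no search for a counterexample is necessary.

### Structure of Presentation

Section 2 reviews related work and Section 3 fixes notation. Section 4 analyses smallest fair lassos in a class of graphs. Section 5 applies the analysis to invariant configurations, and Section 6 to arbitrary formulas. Section 7 constructs the formulas which match the constant $\frac{49}{64}$. Section 8 treats periods, finite time and past time. Section 9 mentions some remaining questions.

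## 2 Background

The small model property goes back to Sistla and Clarke [11]. The explicit bounds which we start from are in Moszkowski [9, Sections 6 and 11.2], with until added in [9, Section 13.1]. Applied to a tableau with one bit for each temporal subformula, the same method gives size $O(t\,2^t)$. In the other direction, the familiar binary counter forces a period of $2^{t-1}$. We know of no earlier result which closes the gap between these orders of growth.

Biere, Cimatti, Clarke and Zhu [1] give a completeness threshold which is linear in the number of system states and exponential in the length of the formula. Clarke et al. [3] and Kroening et al. [6] study thresholds in terms of diameters. Kupferman and Sheinvald-Faragy [8] and Ehlers [5] investigate the complexity of finding shortest witnesses for automata. Kupferman and Piterman [7] prove lower bounds on the length of witnesses for universal co-Büchi automata. Schuppan and Biere [10] study which automata for temporal formulas preserve shortest counterexamples.

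The graphs in Section 6 are a version of the standard tableau, as used for example by Clarke, Grumberg and Hamaguchi [2]. Building it one operator at a time is familiar from algebraic treatments of temporal logic, such as that of Cohen, Perrin and Pin [4]. Our contribution is the counting of repetitions in these graphs, together with the matching examples. The finite-time example in Section 8.2 encodes the classical Chinese rings puzzle.

## 3 Overview of PTL and Lassos

Formulas are built from propositional variables and $\mathit{true}$ using the boolean connectives, $\bigcirc$ (next) and $\mathcal U$ (until). They are interpreted on nonempty sequences of states. The formula $\bigcirc Y$ holds if there is a second state and the suffix starting there satisfies $Y$. The formula $Y\,\mathcal U\,Y'$ holds if some suffix satisfies $Y'$ and all suffixes starting earlier satisfy $Y$. We write $\Diamond Y$ for $\mathit{true}\,\mathcal U\,Y$ and $\Box Y$ for $\neg\Diamond\neg Y$. Time is infinite except in Section 8.2.

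A *state formula* has no temporal operators. An $\mathrm{NL}^1$ formula is a boolean combination of formulas $w$ and $\bigcirc w$, where $w$ ranges over state formulas. For a finite set $V$ of variables, an *atom* is a conjunction which fixes the value of every variable in $V$. We identify states with atoms.

**Definition 1 (Temporal Count).** The *temporal count* of a formula is the number of its distinct subformulas whose main operator is temporal.

Thus $\Diamond$ and $\Box$ each contribute one to the count, while variables and boolean connectives contribute nothing.

**Definition 2 (Lassos).** A *lasso* is an infinite sequence presented as $uv^\omega$, with $u$ and $v$ finite and $v$ nonempty. Its *loop* is $v$, its *period* is $|v|$ and its *size* is $|u|+|v|$.

A lasso of size $\ell$ has at most $\ell$ distinct suffixes.

All graphs are finite and directed, and may have self-loops and parallel edges. A *path* is a sequence of consecutive edges, and its length is the number of these edges. A node *occurs* in a path once for each position at which it is the source of the edge. The final endpoint of a finite path is therefore not counted. A path is *simple* if no node occurs twice in it.

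## 4 Smallest Fair Lassos

The next definition isolates the property of eventualities on which our bounds depend.

**Definition 3 (Balanced Graphs and Fairness).** A *balanced graph* with $N$ nodes and $k$ bits assigns a vector in $\{0,1\}^k$ to each node, each vector being used for exactly $N/2^k$ nodes. In addition, each edge *postpones* some of the indices $1,\dots,k$. An edge may postpone $i$ only if bit $i$ of its source is 1.

A nonempty finite path is *fair* if no index is postponed by all its edges. An infinite path is *fair* if no index is postponed by all but finitely many of its edges.

A lasso is fair exactly when its loop is. If a fair infinite path starts at a node, then so does a fair lasso, since we can use two sufficiently distant visits to a recurring node.

**Lemma 4.** *Let $uv^\omega$ have least size among the fair lassos starting at a given node of a balanced graph. If $uv$ is not simple, then there is a set $J$ of $m\ge2$ indices with the following properties:*

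*(a) No node occurs more than $m$ times in $uv$.*

*(b) A node which occurs more than once lies on the loop, and all its bits in $J$ equal 1.*

*(c) A node on the loop has at most one bit in $J$ equal to 0.*

*Proof.* A node occurring in $u$ does not occur again in $uv$. Otherwise we could delete part of $u$, rotating $v$ if the second occurrence is on the loop. Hence all repetitions are within $v$.

Regard $v$ as a cycle. Two occurrences of one node cut it into two closed paths, which we call the *sides* of the cut. Neither side is fair. Indeed, write $v=v_1v_2v_3$ with sides $v_2$ and $v_3v_1$. If one of them were fair, then $uv_1v_2^\omega$ or $u(v_1v_3)^\omega$ would be a smaller fair lasso.

An *$i$-arc* is a stretch of consecutive edges of the cycle which contains every edge of the cycle not postponing $i$. An *arc* is an $i$-arc for some $i$. Each side of a cut is an arc, because the other side postpones some index throughout.

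Choose as many pairwise edge-disjoint arcs as possible, say $m$, and subject to this minimise their total length. There is a cut, so $m\ge2$. Assign to each chosen arc an index $i$ for which it is an $i$-arc. Since $v$ is fair, any two $i$-arcs overlap. The assigned indices are therefore distinct, and we let $J$ be the set of them.

A node which occurs $r\ge2$ times divides the cycle into $r$ stretches, each of which is a side of a cut. Hence $r\le m$, which proves (a).

For $i\in J$, every edge outside the chosen $i$-arc postpones $i$. A node of the loop whose bit $i$ is 0 can therefore occur only in that arc. The arcs are disjoint, so (c) follows.

Finally, no node occurs twice in one chosen arc, since the stretch between the two occurrences would be a shorter arc inside it. Together with the previous paragraph, this proves (b). ∎

**Corollary 5.** *Suppose that a fair infinite path starts at a node $s$ of a balanced graph with $N$ nodes, and that at most $b$ nodes are reachable from $s$, counting $s$ itself. Then some fair lasso starting at $s$ has period at most $N$ and size at most*
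$$\min\left(b+\tfrac14N,\ \ 2b+\tfrac18N\right).$$

*Proof.* Take a smallest fair lasso $uv^\omega$. If $uv$ is simple, the bounds are immediate. Otherwise let $m$ and $J$ be as in Lemma 4, and let $a$ be the number of repeated nodes. Then $a\le b$ and $a\le N/2^m$, and the size is at most $b+(m-1)a$.

The first bound on the size follows from $(m-1)/2^m\le\frac14$. For the second, we use $b+(m-1)a\le2b+(m-2)a$ and $(m-2)/2^m\le\frac18$.

The loop contains at most $N/2^m$ nodes with no zero in $J$, each at most $m$ times. It contains at most $mN/2^m$ nodes with one zero in $J$, each once, and no other nodes. The period is therefore at most $2mN/2^m\le N$. ∎

## 5 Small Models for Invariant Configurations

Following [9], an *invariant* $I$ is a conjunction of *dependencies* $r\equiv\phi$ whose left sides are distinct variables. Each right side is either in $\mathrm{NL}^1$ or has the form $w\,\mathcal U\,w'$ for state formulas $w$ and $w'$. In the second case we speak of an *until-dependency*, and of a *$\Diamond$-dependency* if $w$ is $\mathit{true}$. Right sides may mention any variable.

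An *invariant configuration* is a formula $\Box I\wedge\mathit{init}$, where $\mathit{init}$ is a state formula. In this section $V$ contains all its variables and $N=2^{|V|}$.

**Theorem 6.** *Suppose that an invariant configuration with $k$ until-dependencies has an infinite model.*

*(a) It has a lasso model with period at most $N$ and size at most $\frac54N$.*

*(b) If all $k$ of them are $\Diamond$-dependencies, it has a lasso model of size at most $(k+1)N/2^k$.*

*Proof.* Let the until-dependencies be $r_i\equiv(w_i\,\mathcal U\,w_i')$. Replace each of them by
$$r_i\equiv\bigl(w_i'\vee(w_i\wedge\bigcirc r_i)\bigr)$$
to obtain an $\mathrm{NL}^1$ formula $T_I$. Form the graph whose nodes are the atoms and whose edges are the pairs of atoms satisfying $T_I$. Bit $i$ is the value of $r_i$. An edge postpones $i$ if its source satisfies $r_i\wedge\neg w_i'$. This graph is balanced.

The displayed recurrence lets $r_i$ differ from $w_i\,\mathcal U\,w_i'$ only if $r_i\wedge\neg w_i'$ holds from some point on forever. Hence the infinite models of $\Box I$ are exactly the fair infinite paths, and Corollary 5 gives (a).

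In case (b), no edge changes a bit from 0 to 1. The loop of a smallest fair lasso therefore has a constant bit vector, say with $j$ ones, and the lasso passes through at most $k-j$ other vectors. By Lemma 4, nodes with these other vectors occur at most once, and nodes with the loop's vector occur at most $\max(1,j)$ times. The size is thus at most
$$\bigl(k-j+\max(1,j)\bigr)N/2^k\le(k+1)N/2^k.\qquad∎$$

**Theorem 7.** *There are invariant configurations over $V$, satisfiable in infinite time, of each of the following kinds:*

*(a) For $|V|\ge3$, one whose lasso models all have size at least $\frac54N-2$.*

*(b) For $|V|\ge1$, one whose lasso models all have period at least $N$.*

*(c) For $k<|V|$, one with $k$ $\Diamond$-dependencies and no other until-dependencies, whose lasso models all have size at least $(k+1)N/2^k$.*

*Proof.* Any graph on the atoms is described by some $\mathrm{NL}^1$ formula $T$. The dependency $p\equiv(p\equiv T)$ is equivalent to $T$. We can therefore impose any graph, provided that one variable $p$ is not the left side of another dependency. The formula $\mathit{init}$ selects the starting atom.

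For (a), arrange the $N/4$ atoms satisfying $r_1\wedge r_2$ in a line, with edges in both directions and with ends $\alpha_1$ and $\alpha_2$. Arrange the other $3N/4$ atoms in a one-way path which begins at the starting atom and leads into the line. For $i=1,2$ add the dependency
$$r_i\equiv\Bigl(r_i\ \mathcal U\ \bigl(\alpha_i\vee(r_i\wedge\neg r_{3-i})\bigr)\Bigr).$$
The models are exactly the paths which visit both ends of the line infinitely often. The initial part of a lasso model has length at least $3N/4$, and its period is at least $2(N/4-1)$.

For (b), use a single cycle through all atoms.

For (c), use the dependencies $r_i\equiv\Diamond r_i$. Take a path through all atoms with bit vectors $1^k,1^{k-1}0,\dots,0^k$, in this order, which ends in a self-loop. The only model contains $(k+1)N/2^k$ different atoms. ∎

**Remark 8.** In a transition configuration the liveness tests are not tied to variables, and then the factor $k$ is needed. For $1\le k<N$, take a one-way path through $N-k$ atoms. Use each of the other $k$ atoms as a separate way back from its end to its beginning. If all $k$ of them must be visited infinitely often, the period is at least $k(N-k+1)$.

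## 6 Small Models for Arbitrary PTL Formulas

Fix a formula $X$ with temporal count $t$. List its temporal subformulas as $X_1,\dots,X_t$, so that each comes after its own proper temporal subformulas.

Also fix a graph $G_0$ with $K$ nodes whose edges are labelled by atoms. Each infinite path of $G_0$ *spells* a sequence of states. For satisfiability, $G_0$ has one node and a self-loop for every atom. For a Kripke structure, each edge is labelled by the atom of its source.

### 6.1 A Hierarchy of Graphs

We define balanced graphs $G_1,\dots,G_t$, where $G_k$ has $k$ bits and $N_k=K2^k$ nodes. We also put $N_0=K$. A node of $G_k$ is a node of $G_{k-1}$ extended by one more bit.

An edge of $G_k$ assigns a truth value to every formula whose temporal subformulas are among $X_1,\dots,X_k$. Variables are read from the edge's label. An until formula $X_i$ is read from bit $i$ of the source, and a next formula $X_i$ from bit $i$ of the target.

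To construct the edges of $G_k$, classify the edges of $G_{k-1}$ by the values they assign:

| Form of $X_k$ | *Set* edge | *Reset* edge | *Hold* edge |
|---|---|---|---|
| $\bigcirc Y$ | $Y$ | $\neg Y$ | none |
| $Y\,\mathcal U\,Y'$ | $Y'$ | $\neg Y\wedge\neg Y'$ | $Y\wedge\neg Y'$ |

Each edge of $G_{k-1}$ has two *lifts* in $G_k$, one for each value $b$ of bit $k$ at the target. Bit $k$ at the source is 1 for a set edge, 0 for a reset edge and $b$ for a hold edge. Set and reset edges, and their lifts, are said to *settle* $k$.

A lift keeps the label of the original edge and postpones the same indices. It also postpones $k$ if it is the lift of a hold edge with $b=1$. Forgetting bits *projects* nodes and paths to lower levels.

**Lemma 9.** *For $1\le k\le t$, every fair infinite path of $G_{k-1}$ has exactly one fair lift to $G_k$. On a fair infinite path of $G_k$, the values assigned by each edge are the true values on the corresponding suffix of the sequence spelled.*

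*Proof.* In any lift, bit $k$ at a position is determined by the first edge at or after that position which settles $k$. If there is no such edge, the bit remains constant, and fairness requires it to be 0. These rules define a fair lift.

For $X_k=Y\,\mathcal U\,Y'$, the rules are the semantics of until. For $X_k=\bigcirc Y$, they make bit $k$ equal to the current value of $Y$, so the bit at the target is the value of $\bigcirc Y$. The second assertion follows by induction on $k$. ∎

**Definition 10 (Live Nodes and Their Cost).** A node $s$ of $G_k$ is *live* if a fair infinite path starts at it. Its *cost* $\mu(s)$ is the least size of a lasso in $G_0$ which is the projection of such a path. We write $R(s)$ for the set of nodes reachable from $s$, including $s$. For any set $B$ of nodes, $B^i$ denotes the set of its members whose bit $i$ is 0.

### 6.2 Removal of the Top Level

The next lemma either bounds the cost of a node directly or passes to the level below.

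**Lemma 11.** *Let $s$ be a live node of $G_k$, where $k\ge1$, and put $B=R(s)$. At least one of the following holds.*

*(i) Some fair lasso starting at $s$ has period at most $N_k/2$ and size at most*
$$\min\left(|B^k|+\tfrac18N_k,\ \ 2|B^k|+\tfrac1{16}N_k\right).$$

*(ii) There is a simple path $\pi$ from $s$ whose last edge, and no other, settles $k$. The nodes occurring in $\pi$ all have the same bit $k$. The endpoint of $\pi$ projects to a live node $s'$ of $G_{k-1}$, and*
$$\mu(s)\le|\pi|+\mu(s').$$
*Moreover, both extensions of every node of $R(s')$ belong to $B$.*

*Proof.* Take a fair infinite path from $s$. If it never settles $k$, it stays in the subgraph consisting of the nodes whose bit $k$ is 0 and the hold edges between them. This subgraph is balanced, with $N_k/2$ nodes and $k-1$ bits, and none of its edges postpones $k$. Corollary 5 gives (i).

Otherwise, consider the first edge of the path which settles $k$. Let $\pi$ be a shortest path of hold edges from $s$ to the source of this edge, followed by the edge itself. The rest of the original path shows that $s'$ is live.

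Any lift of a path of $G_{k-1}$ which begins with the projection of $\pi$ starts at $s$, because the last edge of $\pi$ determines bit $k$ at all earlier positions. Applying this to the fair lift of a cheapest continuation from $s'$ gives the inequality.

Finally, continue the projection of $\pi$ to any node of $R(s')$, and choose bit $k$ there arbitrarily. This finite path can be lifted backwards edge by edge. The lift starts at $s$, which proves the last assertion. ∎

We now bound the cost of a node in terms of the nodes reachable from it.

**Lemma 12.** *Let $s$ be a live node of $G_k$ and put $B=R(s)$. Then*
$$\mu(s)\le2|B|+\tfrac1{16}N_k\tag{1}$$
*and, for each $i$ with $1\le i\le k$,*
$$\mu(s)\le\tfrac12N_k+2|B^i|+\tfrac1{16}N_k.\tag{2}$$

*Proof.* We use induction on $k$. For $k=0$, following an infinite path up to its first repetition gives $\mu(s)\le|B|$, and (2) is vacuous. For $k\ge1$ we apply Lemma 11.

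In case (i), inequality (1) is immediate. Inequality (2) follows from the other bound in (i), because $|B^k|\le N_k/4+|B^i|$.

In case (ii), put $B'=R(s')$. We have $|\pi|\le|B|$ and $2|B'|\le|B|$, so (1) for $s'$ gives (1) for $s$. For (2) there are two possibilities:

- If $i=k$, then $|\pi|\le N_k/2$ and $|B'|\le|B^k|$. We apply (1) to $s'$.
- If $i<k$, then $|\pi|\le N_k/4+|B^i|$, since only $N_k/4$ nodes have the required bit $k$ and have bit $i$ equal to 1. Also $2|(B')^i|\le|B^i|$. Hence (2) for $s'$ gives $\mu(s')\le N_k/4+|B^i|+N_k/32$, and we add the two estimates. ∎

### 6.3 Closing the Loop Early

Lemma 11 builds a model in stages, without reusing earlier stages in the loop. The next lemma provides for such reuse.

**Lemma 13.** *Let $W$ be a nonempty finite path of $G_k$ which ends at a live node $s^*$. Let $S$ be the longest suffix of $W$ which is empty or not fair. Let $D$ be the set of nodes occurring in $W$ before $S$, and let $C$ be the set of all other nodes of $G_k$.*

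*Then some fair infinite path beginning with $W$ projects to a lasso in $G_0$ of size at most $|W|+\ell$, where either*

*(a) $\ell\le|C|$, or*

*(b) $\ell=\mu(s^*)$ and $R(s^*)\subseteq C$.*

*Proof.* If no node of $D$ is reachable from $s^*$, we obtain (b) by appending a cheapest fair path from $s^*$.

Otherwise let $\gamma$ be a shortest path from $s^*$ to $D$, so that $|\gamma|\le|C|$. Write $W=W_1W_2$, where $W_2$ starts at the endpoint of $\gamma$ and is longer than $S$. By the choice of $S$, the path $W_2$ is fair. Hence $W_1(W_2\gamma)^\omega$ is a fair lasso. It begins with $W$ and has size $|W|+|\gamma|$. ∎

**Lemma 14.** *If $t\ge2$, every live node $s$ of $G_t$ satisfies $\mu(s)\le\frac{49}{64}N_t$.*

*Proof.* Put $N=N_{t-2}$. We must show that $\mu(s)\le3N+N/16$.

Apply Lemma 11 to $s$. In case (i) we have $\mu(s)\le2N+N/2$, which suffices. We may therefore assume case (ii), with a path $\pi$ and a live node $s'$ of $G_{t-1}$. The projection of $\pi$ to $G_{t-1}$ is simple. Now apply Lemma 11 to $s'$.

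*Case (i) holds for $s'$.* Use Lemma 13 in $G_{t-1}$, which has $2N$ nodes, taking $W$ to be the projection of $\pi$. The resulting fair path lifts to one starting at $s$, so $\mu(s)\le|W|+\ell$.

Since $W$ is simple, $|W|=|D|+|S|$. If $S$ is nonempty, then for some $i$ all nodes occurring in it have bit $i$ equal to 1. Hence $|S|\le N$, and at most $N/2$ of these nodes have bit $t-1$ equal to 0.

In alternative (a) we obtain $\mu(s)\le|D|+|S|+|C|\le3N$.

In alternative (b), put $B=R(s')$. The set $B^{t-1}$ is disjoint from $D$, so it shares at most $N/2$ nodes with $W$. Therefore $|W|+|B^{t-1}|\le2N+N/2$. Case (i) gives $\mu(s')\le|B^{t-1}|+N/4$, and so $\mu(s)\le\frac{11}4N$.

*Case (ii) holds for $s'$.* Let $\rho$ be the path which it provides. Use Lemma 13 in $G_{t-2}$, taking $W$ to be the projection of $\pi$ followed by the projection of $\rho$.

Consider the fair lifts of the resulting path. The last edge of $\rho$ fixes bit $t-1$ at all earlier positions, so the lift to $G_{t-1}$ begins with the projection of $\pi$. The lift to $G_t$ therefore starts at $s$. Thus $\mu(s)\le|W|+\ell$.

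In both alternatives of Lemma 13 we have
$$\ell\le2|C|+\tfrac1{16}N\tag{3}$$
and, for each $i\le t-2$,
$$\ell\le\tfrac12N+2|C^i|+\tfrac1{16}N.\tag{4}$$
In alternative (a) these follow from $\ell\le|C|\le N/2+|C^i|$. In alternative (b) they follow from Lemma 12.

Each node of $G_{t-2}$ occurs at most twice in the projection of $\pi$ and at most once in that of $\rho$. We distinguish two possibilities:

- Suppose that $|S|\le|\rho|$. Then every node occurring in the projection of $\pi$ belongs to $D$, so $|W|\le3|D|+|C|$. Adding (3) gives $\mu(s)\le3N+N/16$.
- Suppose that $|S|>|\rho|$. Then $S$ postpones some index $i$ throughout, and it contains the projection of $\rho$. Hence $|\rho|\le N/2$. A node of $C^i$ occurs neither before $S$ nor in $S$, so $|\pi|\le2(N-|C^i|)$. Adding (4) again gives $\mu(s)\le3N+N/16$. ∎

**Theorem 15 (Upper Bound).** *Let $X$ have temporal count $t\ge2$, and let $G_0$ have $K$ nodes. If an infinite path from a node $s_0$ of $G_0$ spells a model of $X$, then so does a lasso from $s_0$ of size at most*
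$$\tfrac{49}{64}K2^t+1.$$
*In particular, if $X$ is satisfiable in infinite time, it has a lasso model of size at most $\frac{49}{64}2^t+1$.*

*Proof.* By Lemma 9, the given path lifts to a fair path of $G_t$ whose first edge assigns the value true to $X$. The target $s$ of this edge is live. Keep the first edge and replace the remainder by a cheapest fair path from $s$. By Lemma 9 the new path also spells a model of $X$. Its projection is a lasso of size at most $1+\mu(s)$, and Lemma 14 applies. ∎

## 7 Formulas Which Match the Bound

### 7.1 Construction

Let $n\ge1$. We use $n+37$ distinct atoms over variables $p_1,\dots,p_r$, and call them *letters*. They are of four kinds:

- 16 *heads* $h_1,\dots,h_{16}$;
- $n$ *body letters* $c_1,\dots,c_n$;
- 17 *ordinary tails* $d_1,\dots,d_{15},d',d''$;
- 4 *final tails* $f_0,f_1,f_2,f_3$.

A *block* consists of a head, then $c_1\cdots c_n$, then a tail. The following pairs of consecutive letters are permitted:
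$$h_j\to c_1,\qquad c_j\to c_{j+1},\qquad c_n\to\text{any tail},$$
$$d_j\to h_{j+1},\qquad d'\to h_1,\qquad d''\to h_1,\qquad f_i\to h_{16}.$$
Let $T$ say that the current and next states form a permitted pair. It is a boolean combination of the formulas $p_j$ and $\bigcirc p_j$.

The formula $T$ cannot relate the head of a block to its tail. We use four until formulas to do so. Enumerate $\{0,1\}^4$ as $z_1,\dots,z_{16}$, with coordinates numbered 0 to 3 and with $z_{16}=(0,1,1,1)$. The *code* of $d_j$ is $z_j$, and the code of both $d'$ and $d''$ is $z_{15}$. No ordinary tail has code $z_{16}$.

Let $E$ be the disjunction of all ordinary tails. Let $E_i$ be the disjunction of those whose code has 1 in coordinate $i$. Define
$$A_i:=\neg E\ \,\mathcal U\ \,(E_i\vee f_i)\qquad(i=1,2,3),$$
$$A_0:=\neg E\ \,\mathcal U\ \,\Bigl(E_0\vee\neg T\vee\bigl(h_{16}\wedge\neg(A_1\wedge A_2\wedge A_3)\bigr)\Bigr).$$

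The *profile* of a position is the vector of the values of $A_0,\dots,A_3$ there. Let $Z_j$ be the conjunction of these formulas and their negations which says that the profile is $z_j$. We complete the construction as follows:
$$\mathit{good}:=T\ \wedge\ \bigwedge_{j=1}^{16}(h_j\supset Z_j)\ \wedge\ \bigwedge_{i=0}^{3}(f_i\supset Z_{16}),$$
$$Y_1:=(\mathit{good}\wedge\neg d')\ \mathcal U\ (\mathit{good}\wedge f_0),\qquad Y_2:=\mathit{good}\ \,\mathcal U\ \,(d''\wedge Y_1),$$
$$F_n:=h_1\wedge\neg Y_1\wedge Y_2.$$
The temporal subformulas of $F_n$ are $\bigcirc p_1,\dots,\bigcirc p_r$ and the six formulas $A_0,A_1,A_2,A_3,Y_1,Y_2$.

### 7.2 Analysis of the Models

At any position where $T$ holds, the definitions immediately give two facts.

- **(P1)** If the letter is a body letter or one of $h_1,\dots,h_{15}$, then the profile equals the profile at the next position.
- **(P2)** If the letter is an ordinary tail, then the profile equals its code.

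**Lemma 16.** *The formula $F_n$ has an infinite model.*

*Proof.* Start with $h_1$, and take the sequence of blocks whose tails are
$$d_1\cdots d_{14}\,d'\quad d_1\cdots d_{14}\,d''\quad d_1\cdots d_{15}\quad f_0\,(f_1f_2f_3)^\omega,$$
with each later head dictated by the preceding tail. Then $T$ holds everywhere.

By (P1) and (P2), a block with head $h_j$, where $j\le15$, has profile $z_j$ throughout. From the first $h_{16}$ onwards, $A_1$, $A_2$ and $A_3$ are always true, and consequently $A_0$ is always false. Hence $\mathit{good}$ holds everywhere.

The formula $Y_1$ is false initially, because $d'$ precedes $f_0$. It is true at $d''$, so $Y_2$ is true initially. ∎

**Lemma 17.** *Every infinite model of $F_n$ has at least $49(n+2)$ distinct suffixes.*

*Proof.* *Three marked positions.* Since $Y_2$ holds initially, there are positions $j_2<j_3$ carrying $d''$ and $f_0$, such that $\mathit{good}$ holds up to and including $j_3$ and no $d'$ lies between $j_2$ and $j_3$. Since $Y_1$ fails initially, $d'$ occurs at some position $j_1<j_2$.

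Up to $j_3$, the model is a sequence of blocks. Consider one of them with head $h_j$, where $j\le15$. Its profile at the head is $z_j$, and by (P1) the same holds at its tail. The formula $\mathit{good}$ excludes a final tail there. By (P2), the tail is an ordinary one with code $z_j$.

In particular, the block ending at $j_3$ has head $h_{16}$. Let $j_*<j_3$ be the first position carrying $h_{16}$. Its profile is $z_{16}$.

*Behaviour from $j_*$ onwards.* Suppose that some position carries $h_{16}$ and has profile $z_{16}$. Wherever $A_0$ is false, $T$ holds. Moreover, $A_0$ then remains false at the next position unless the current letter is an ordinary tail. The values of $A_1$, $A_2$ and $A_3$ are preserved from any head or body letter to the next position.

It follows that a complete block starts here, and that its tail has profile $z_{16}$. By (P2), this tail is final. The next position therefore carries $h_{16}$ and has $A_0$ false. By the definition of $A_0$, all of $A_1$, $A_2$ and $A_3$ are true there, so its profile is again $z_{16}$.

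By induction, the model from $j_*$ onwards consists entirely of blocks with head $h_{16}$, a final tail and profile $z_{16}$. The truth of $A_1$, $A_2$ and $A_3$ forces $f_1$, $f_2$ and $f_3$ to occur among these tails. The tail $f_0$ occurs at $j_3$. A suffix starting in such a block determines both its offset in the block and the block's tail. This gives at least $4(n+2)$ distinct suffixes, none of which contains an ordinary tail.

*Behaviour before $j_*$.* We now know that $j_1<j_2<j_*$. Before $j_*$, the index of the head either increases by one from block to block or returns to 1.

Cut this part of the model just after $j_1$ and just after $j_2$. Each of the three pieces starts with $h_1$. Their last letters are $d'$, $d''$ and $d_{15}$, so each ends with a block whose head is $h_{15}$. Hence each piece contains at least 15 blocks, and there are at least $45(n+2)$ positions before $j_*$.

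The suffixes starting at these positions all contain ordinary tails. They are distinguished from each other by the distance to the last ordinary tail. Together with the previous $4(n+2)$ suffixes, this proves the lemma. ∎

**Theorem 18 (Lower Bound).**

*(a) For every $t\ge12$ there is a formula with temporal count $t$, satisfiable in infinite time, whose lasso models all have size at least $\frac{49}{64}2^t-1715$.*

*(b) For every $K\ge38$ there are a Kripke structure with $K$ states and a formula with temporal count 6 such that some infinite path satisfies the formula, but every lasso which does so has size at least $49(K-35)$.*

*Proof.* For (a), take $r=t-6$ and $n=2^r-37$. Lemmas 16 and 17 apply, and
$$49(n+2)=49(2^{t-6}-35)=\tfrac{49}{64}2^t-1715.$$

For (b), take $n=K-37$. Let the states of the structure be the letters, and let its transitions be the permitted pairs. The formula $T$ holds everywhere on every infinite path, so we may replace it by $\mathit{true}$ in $F_n$. This leaves six temporal subformulas, and the same two lemmas apply. ∎

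For comparison with (b), the bound of Theorem 15 for $t=6$ is $49K+1$.

## 8 Some Related Bounds

### 8.1 The Period Alone

If we minimise the period instead of the size, the binary counter is exactly the worst case.

**Theorem 19.** *A formula with temporal count $t\ge1$ which is satisfiable in infinite time has a lasso model with period at most $2^{t-1}$. For every $t\ge1$, some such formula has no lasso model with a smaller period.*

*Proof.* Proceed as in Theorem 15 with $K=1$, but apply Lemma 11 repeatedly until case (i) occurs or $G_0$ is reached. The loop obtained has length at most $2^{t-1}$. The paths supplied by case (ii) only lengthen the initial part.

For the second assertion, use $\Box T'$, where $T'$ says that the number with binary digits $p_1,\dots,p_{t-1}$ increases by one modulo $2^{t-1}$. This $T'$ is a boolean combination of the formulas $p_j$ and $\bigcirc p_j$. ∎

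The model in Theorem 19 need not be the one in Theorem 15.

### 8.2 Finite Time

In finite time there is no loop to close early, and the constant is 1. The upper bound below is the usual shortest-path argument.

**Theorem 20.** *A formula with temporal count $t\ge1$ which has a finite model has one with at most $2^t$ states. For every $t\ge1$, some such formula has no finite model with fewer states.*

*Proof.* Take $K=1$. A finite sequence of states is spelled by exactly one path of $G_t$ ending at the node whose bits are all 0. As in Lemma 9, the edges of this path assign the true values. Keep the first edge and replace the rest by a shortest path to that node. At most $2^t$ edges remain.

For the lower bound, choose distinct atoms $a_1,b_1,\dots,a_t,b_t,c$. Put $g_1:=\mathit{true}$, and for $1\le k\le t$ define
$$U_k:=\neg(b_k\wedge g_k)\ \,\mathcal U\ \,(a_k\wedge g_k),\qquad g_{k+1}:=U_k\wedge\bigwedge_{i<k}\neg U_i.$$
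An edge changes at most one bit. Bit $k$ can be changed, in either direction, exactly when the lower bits satisfy $g_k$. These are the moves of the Chinese rings puzzle.

Let $\delta_k$ be the least number of changes of bits $1,\dots,k$ leading from the vector described by $g_{k+1}$ to the zero vector. Then $\delta_1=1$. For $k>1$, the lower bits must move from zero to $g_k$ before bit $k$ changes, and must afterwards move back. Thus $\delta_k=2\delta_{k-1}+1$, which gives $\delta_t=2^t-1$.

The atom $c$ changes no bit. A shortest finite model of $c\wedge g_{t+1}$ therefore has $2^t$ states. ∎

For $t\ge3$, the worst case in infinite time is thus strictly smaller than the worst case in finite time.

### 8.3 Past Time

We now permit the operators *previous* and *since*, and include their subformulas in the temporal count. The past is bounded, and formulas are evaluated at the first state.

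**Theorem 21.** *Theorem 15 also holds for formulas with past-time operators.*

*Proof.* If $X_k$ is *previous* $Y$, let bit $k$ store the value of $Y$ at the preceding position. If $X_k$ is a since formula, let it store the value of $X_k$ at the preceding position. Both kinds of bit are initially 0. An edge reads the value of $X_k$ from its source in the first case and from its target in the second.

An edge of $G_{k-1}$ again has two lifts, but now the bit at the source determines the bit at the target. No edge postpones $k$. A fair path has one lift for each initial value of the bit, and Lemma 9 holds for paths whose past-time bits start at 0. The graphs remain balanced. Lemma 13 is unaffected, as is Lemma 11 at future-time levels.

At a past-time level, let $s'$ be the projection of a live node $s$. Every path from $s'$ lifts forwards to a path from $s$, and this preserves fairness. Hence $\mu(s)=\mu(s')$, and $R(s')$ is the projection of $R(s)$. This supplies the induction step of Lemma 12 for (1), and for (2) whenever $i$ is a future-time index. Only such indices can be postponed, so only they are needed.

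Two cases must be added to Lemma 14. If level $t$ is a past-time level, Corollary 5 in $G_{t-1}$ gives $\mu(s)\le\frac52N$. If case (ii) holds at a future-time level $t$, and level $t-1$ is a past-time level, we use the last case of that proof with $\rho$ empty. Bit $t-1$ along $\pi$ is then fixed by its initial value, and the counting is unchanged. The proof of Theorem 15 now applies. ∎

In [9], a past-time formula $X$ is satisfiable if it holds at any position of some sequence. That convention is covered by applying the theorem to $\Diamond X$, which increases $t$ by one.

## 9 Discussion

Theorems 15 and 18 show that the worst-case size of a smallest lasso model is $\frac{49}{64}2^t+O(1)$. We have not determined the additive constant. The loss in Theorem 18 comes from the letters reserved as heads and tails, and we made no attempt to minimise their number.

The formulas in Theorem 18(a) use $t-6$ variables. We do not know whether the same constant is needed when the number of variables is fixed. The upper bound also relies on each pending eventuality staying in its own bit. In logics with regular expressions, such as the Fusion Logic of [9], a pending obligation can move from one subformula to another, so the counting in Lemma 4 does not directly apply.
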